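\documentclass[11pt,letterpaper]{article}

\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FB}{\mathsf{FB}}
\newcommand{\GFT}{\mathsf{GFT}}
\newcommand{\Util}{\mathsf{Util}}
\newcommand{\Profit}{\mathsf{Profit}}
\newcommand{\SProfit}{\mathsf{SProfit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\allowdisplaybreaks

\title{Dimension-Free Efficiency of Profit Maximization\\ with Log-Concave Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

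\maketitle

\begin{abstract}
We study a profit-maximizing seller of many products who faces a buyer with a multi-dimensional private type. For a single item whose value has a monotone hazard rate, Fei showed that such a seller realizes at least $1/(e-1)$ of the first-best gains-from-trade. We prove the same guarantee in every dimension, for every bounded set of products and every bounded cost function, assuming that values are linear in a log-concave type. More precisely, every profit-maximizing mechanism loses at most $e-2$ times its profit. The constant $e-2$ is optimal, and so is $1/(e-1)$ if the buyer may have a convex outside option. The same bounds hold in every pure equilibrium among multi-product sellers with known costs who compete for the exclusive business of such a buyer. They also hold for every profit-maximizing Bayesian auction of heterogeneous items to i.i.d.\ log-concave bidders who are additive or unit-demand.
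\end{abstract}

\section{Introduction}

A seller who is free to set prices will give up some beneficial trades in order to earn more on the others. This paper bounds the resulting loss when there are many products and the buyer's private information has many dimensions.

\subsection{Model}

The seller has a nonempty bounded Borel set $X\subset\R^d$ of \textit{products} and a bounded Borel cost function $c:X\to\R$. A product may be a bundle, a list of qualities or a lottery. The buyer has a private random type $\theta\in\R^d$ and acquires at most one product. Product $x$ is worth $\ip{\theta}{x}$ to him. If he buys nothing, an outcome written $\bot$, he takes an outside option worth $u_0(\theta)$. The surplus created by each outcome is therefore
$$s(\theta,x):=\ip{\theta}{x}-u_0(\theta)-c(x),\qquad s(\theta,\bot):=0,$$
and the \textit{first-best} gains-from-trade is
$$\FB:=\E[w(\theta)],\qquad\text{where } w(\theta):=\sup_{x\in X\cup\{\bot\}}s(\theta,x).$$

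\begin{definition}
The buyer is \textit{log-concave} if $\theta$ has a log-concave density on some affine subspace of $\R^d$, and $u_0$ is a convex function on the relative interior of the support of $\theta$ with $\E|u_0(\theta)|<\infty$.
\end{definition}

Gaussians with any covariance, uniform distributions on convex bodies and products of exponential distributions are all log-concave. The basic case is $u_0=0$. A convex $u_0$ arises when the buyer can shop elsewhere from a fixed price list.

By the taxation principle, an incentive compatible and individually rational way of selling to one buyer is a menu of prices. We write the price of $x$ as $c(x)+\mu(x)$. The \textit{markup} $\mu:X\to(-\infty,+\infty]$ is bounded below, and $\mu(\bot):=0$. A \textit{mechanism} is a markup function together with a choice $x(\theta)\in X\cup\{\bot\}$ that maximizes $s(\theta,\cdot)-\mu(\cdot)$ for almost every $\theta$. We require $x(\theta)$ and $\mu(x(\theta))$ to be measurable. The seller's profit, the buyer's utility and the gains-from-trade are
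$$\Profit:=\E[\mu(x(\theta))],\qquad \Util:=\E[s(\theta,x(\theta))-\mu(x(\theta))],\qquad \GFT:=\Profit+\Util.$$
Let $\SProfit$ be the supremum of $\Profit$ over all mechanisms. A mechanism that attains it is \textit{profit-maximizing}. The difference $\FB-\GFT$ is the \textit{deadweight loss}. The model contains the following settings:
\begin{itemize}
\item Heterogeneous items. An additive buyer corresponds to $X=[0,1]^d$ if lotteries are allowed, and to $X=\{0,1\}^d$ if they are not. A unit-demand buyer corresponds to the simplex or to its vertices.
\item General valuations over finitely many outcomes. Here $\theta$ lists the values of all the outcomes, and $X$ is the set of lotteries over them.
\item Multi-product nonlinear pricing as in \citet{Arm96} and \citet{RC98}, with a bounded range of qualities.
\item A single item whose value has a distribution $F$ with monotone hazard rate (MHR). The function $H=-\ln(1-F)$ is then convex and increasing, so $H^{-1}$ is concave. Take $\theta$ exponential with mean 1, $X=\{1\}$ and $u_0(\theta)=\theta-H^{-1}(\theta)$. The net value $\theta-u_0(\theta)$ has distribution $F$.
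\end{itemize}

\begin{remark}\label{rem:bilateral}
In bilateral trade, the cost function is private and is drawn independently of $\theta$. In the \textit{seller-pricing mechanism}, the seller observes it and posts a profit-maximizing menu. This is Bayesian incentive compatible (BIC), individually rational and budget balanced. Our single-seller bounds hold for each fixed $c$, so they apply to the expected gains-from-trade $\mathsf{SellerP}$ of this mechanism under any distribution of costs.
\end{remark}

\subsection{Our Results}

We consider two problems.

\begin{problem}\label{prob:one}
What fraction of $\FB$ does a profit-maximizing seller realize, and does the fraction deteriorate as the number of products and the dimension of the type grow?
\end{problem}

\begin{problem}\label{prob:many}
Does the answer change when there are several sellers or several buyers?
\end{problem}

For a single item, no constant fraction is guaranteed without an assumption on the distribution. Under MHR, \citet{BM16} prove the fraction $1/e$, and \citet{Fei22} shows that the exact answer is $1/(e-1)\approx0.582$. An argument that counts only the seller's profit cannot get beyond $1/e$, because $\SProfit=\FB/e$ for an exponential value. Fei accounts for the buyer's utility as well, using the explicit formula for the monopoly price.

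No such formula is known in higher dimensions. Optimal mechanisms exclude and pool types in intricate patterns \citep{Arm96,RC98}, and two independent items with log-concave values can already require a continuum of lotteries \citep{DDT17}. In Section~\ref{sec:main} we answer Problem~\ref{prob:one} for log-concave buyers without solving for the mechanism.

\begin{theorem}\label{thm:main}
If the buyer is log-concave, then every profit-maximizing mechanism satisfies
$$\FB-\GFT\le(e-2)\cdot\Profit,\qquad\text{and hence}\qquad \FB\le(e-1)\cdot\GFT.$$
Both constants are optimal, and the first is optimal even when $u_0=0$.
\end{theorem}

Fei's theorem is the case of one product. By Remark~\ref{rem:bilateral}, we get $\FB\le(e-1)\cdot\mathsf{SellerP}$ in multi-dimensional bilateral trade with a log-concave buyer. The proof also shows that the seller cannot neglect any part of the efficient product line. Here we display the dependence on the cost function.

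\begin{theorem}\label{thm:products}
Suppose the buyer is log-concave.
\begin{enumerate}
\item[(i)] If $c'\le c$ are two cost functions, then $\SProfit(c')-\SProfit(c)\ge\frac1e\big(\FB(c')-\FB(c)\big)$.
\item[(ii)] For every profit-maximizing mechanism and every Borel set $E\subseteq X$,
$$\Pr[x(\theta)\in E]\ge\frac1e\cdot\Pr\Big[\sup_{x\in E}s(\theta,x)>\sup_{x\in(X\setminus E)\cup\{\bot\}}s(\theta,x)\Big].$$
\end{enumerate}
\end{theorem}

Part (i) says that the seller appropriates at least $1/e$ of the first-best value of any cost reduction. For an example of part (ii), take an additive log-concave buyer with positive values, $u_0=0$ and $c=0$. Shrinking $E$ to the point $(1,\dots,1)$ shows that every revenue-optimal mechanism sells the whole bundle, with no lottery, to at least a $1/e$ fraction of the types.

Sections~\ref{sec:sellers} and~\ref{sec:auctions} address Problem~\ref{prob:many}. In the next two theorems, $\FB$, $\GFT$ and $\Profit$ are totals for the whole market.

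\begin{theorem}\label{thm:sellers}
Suppose finitely many multi-product sellers with commonly known costs post menus to a log-concave buyer, who buys from at most one of them. Then every pure equilibrium satisfies $\FB-\GFT\le(e-2)\cdot\Profit$, and hence $\FB\le(e-1)\cdot\GFT$.
\end{theorem}

\begin{theorem}\label{thm:auctions}
Suppose a seller with additive costs sells heterogeneous items to independent bidders with log-concave value vectors and zero outside options. Assume one of the following:
\begin{enumerate}
\item[(a)] the bidders are identically distributed, and are all additive or all unit-demand;
\item[(b)] the bidders are additive, and each bidder's distribution is shared by at least four others.
\end{enumerate}
Then every auction that maximizes profit among BIC and interim individually rational auctions satisfies $\FB-\GFT\le(e-2)\cdot\Profit$, and hence $\FB\le(e-1)\cdot\GFT$.
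\end{theorem}

None of these theorems requires a buyer's values for different items to be independent.

\subsection{More Related Work}

For a single item and arbitrary independent distributions, the first-best is in general unattainable \citep{MS83}. \citet{DMSW22} give the first constant approximation, using the random-offerer mechanism. Its guarantee was raised to $1/3.15$ by \citet{Fei22} and later to $1/e$ by \citet{BWZ26}. The second-best mechanism guarantees exactly $1/2$ \citep{LQRW26}, and about $0.725$ for an MHR buyer \citep{LQW26}.

With multi-dimensional types, \citet{RTZ26} prove a guarantee of $1/44$ for the equal mixture of the seller-optimal and buyer-optimal mechanisms, with an XOS buyer and independent items. \citet{BCWWX26} show that the second-best is at least $\FB/2$ in additive markets with downward-closed constraints. Neither result needs log-concavity. Under that assumption, Theorem~\ref{thm:main} gives a larger fraction, and gives it for the mechanism the seller would choose herself.

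The efficiency of profit maximization has mostly been studied with one-dimensional types. \citet{AR03} bound the ratio of deadweight loss to profit for a homogeneous good in terms of the curvature of demand. \citet{AGM09} study the efficiency of Myerson's auction, and \citet{DRY15} show that its revenue is at least $\FB/e$ for MHR bidders in downward-closed environments. \citet{LMX26} obtain the ratio $1/(e-1)$ in a two-sided model of quality differentiation with scalar MHR types.

Our proof joins two classical facts. One is the rule of \citet{Ram27} that optimal markups reduce the demands for all products in equal proportion at the margin. The other is the observation of \citet{CN91} that log-concave types make the demand for each product log-concave in prices. We are not aware of an earlier use of the two together to bound deadweight loss.

\section{Bounding the Deadweight Loss}\label{sec:main}

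The buyer is log-concave throughout this section. The plan is to shrink all markups to zero at a common rate. By Ramsey's rule, the demand for each product starts to grow at a relative rate of at most one. By log-concavity, this rate never increases. The buyer's total gain along the way is therefore at most $\int_0^1e^t\d t=e-1$ times the profit, and at the end he holds all of $\FB$.

An optimal menu may be infinite, may omit products and may leave the buyer indifferent. We therefore carry out the plan in a smoothed market and then transfer the conclusion.

\subsection{Notational Preparations}

\begin{enumerate}
\item A \textit{smoothed market} is given by a finite nonempty set $Y\subseteq X$ and a number $\eta>0$. Write $Y_\bot=Y\cup\{\bot\}$. Facing markups $m\in\R^Y$, with $m_\bot:=0$, a buyer of type $\theta$ chooses $y\in Y_\bot$ with the logit probability
$$q_y(\theta,m):=\frac{\exp\big((s(\theta,y)-m_y)/\eta\big)}{\sum_{z\in Y_\bot}\exp\big((s(\theta,z)-m_z)/\eta\big)}.$$
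The demands, the profit and the buyer's surplus in this market are
$$D_y(m):=\E[q_y(\theta,m)],\qquad P(m):=\sum_{y\in Y}m_yD_y(m),$$
$$S(m):=\E\Big[\eta\ln\sum_{y\in Y_\bot}\exp\big((s(\theta,y)-m_y)/\eta\big)\Big].$$
\item For $y,z\in Y$, the derivative $\partial q_y/\partial m_z=q_y(q_z-\mathbf 1\{y=z\})/\eta$ is bounded, so we may differentiate under the expectation. The function $S$ is convex, and
\begin{equation}\label{eq:derivatives}
\partial_yS=-D_y,\qquad \partial_zD_y=\partial_yD_z,\qquad \partial_zD_y\ge0\ \text{ for }z\ne y.
\end{equation}
\item Put $\rho:=\eta\ln|Y_\bot|$. Let $(a_y)_{y\in Y_\bot}$ be real numbers and let $q_y$ be probabilities proportional to $e^{a_y/\eta}$. Then $\eta\ln\sum_ye^{a_y/\eta}$ equals $\sum_yq_ya_y$ plus $\eta$ times the entropy of $q$. Hence
\begin{equation}\label{eq:softmax}
\max_ya_y\le\eta\ln\sum_ye^{a_y/\eta}\le\sum_yq_ya_y+\rho\le\max_ya_y+\rho.
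\end{equation}
\item For $\delta\ge0$, put $\kappa(\delta):=\int_0^1e^{(1+\delta)t}\d t$. This is continuous and increasing, and $\kappa(0)=e-1$.
\end{enumerate}

\subsection{Proof of Main Theorem}

We let the seller in the smoothed market maximize $P-\delta S$ instead of $P$. The penalty favors mechanisms that leave little to the buyer, which will allow us to cover \textit{every} profit-maximizing mechanism. The first lemma is a one-sided form of Ramsey's rule.

\begin{lemma}\label{lem:ramsey}
Let $\delta\ge0$ and $K>0$, and let $m$ maximize $P-\delta S$ over $[0,K]^Y$. Then for each $y\in Y$,
$$\frac{\mathrm d}{\mathrm dt}D_y(tm)\Big|_{t=1}\ge-(1+\delta)D_y(m).$$
\end{lemma}

\begin{proof}
The left side equals $\sum_zm_z\,\partial_zD_y(m)$. If $m_y=0$, this sum is nonnegative by \eqref{eq:derivatives}. If $m_y>0$, then lowering $m_y$ is feasible, so
\begin{align*}
0\le\partial_y(P-\delta S)(m)&=(1+\delta)D_y(m)+\sum_zm_z\,\partial_yD_z(m)\\
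&=(1+\delta)D_y(m)+\sum_zm_z\,\partial_zD_y(m).\qedhere
\end{align*}
\end{proof}

To make this local statement global, we use the theorem of \citet{Pre73}: if a nonnegative function of $(\theta,t)$ is log-concave, then its Lebesgue integral over $\theta$ is log-concave in $t$.

\begin{lemma}\label{lem:growth}
Let $m$ be as in Lemma~\ref{lem:ramsey}. Then
$$D_y(tm)\le e^{(1+\delta)(1-t)}D_y(m)\qquad\text{for all }y\in Y\text{ and }t\in[0,1],$$
and $S(0)\le S(m)+\kappa(\delta)P(m)$.
\end{lemma}

\begin{proof}
For $z\in Y$ let $\ell_z(\theta,t)=(\ip{\theta}{z}-c(z)-tm_z)/\eta$, an affine function. Then
$$\ln q_y(\theta,tm)=\ell_y(\theta,t)-\ln\Big(e^{u_0(\theta)/\eta}+\sum_{z\in Y}e^{\ell_z(\theta,t)}\Big).$$
A log-sum-exp of convex functions is convex, so $q_y(\theta,tm)$ is log-concave in $(\theta,t)$. Multiplying by the density of $\theta$ and applying Pr\'ekopa's theorem, we find that $t\mapsto\ln D_y(tm)$ is concave. It lies below its tangent at $t=1$, whose slope is at least $-(1+\delta)$ by Lemma~\ref{lem:ramsey}. This proves the first claim. Since the markups are nonnegative,
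\[S(0)-S(m)=\int_0^1\sum_ym_yD_y(tm)\d t\le P(m)\int_0^1e^{(1+\delta)(1-t)}\d t=\kappa(\delta)P(m).\qedhere\]
\end{proof}

\begin{remark}
For one product, this is the exponential comparison that \citet{Fei22} integrates to obtain $e-1$. With several products, the sum $\sum_ym_yD_y(tm)$ need not be log-concave in $t$, so the comparison cannot be applied to it directly. The symmetry in \eqref{eq:derivatives} is what lets us apply it to each term with the same exponent.
\end{remark}

The next two lemmas pass between smoothed markets and true mechanisms. Both use the known device of discounting all markups slightly, so that the buyer's small errors cost the seller little \citep{BBHM08,MP17}. A \textit{finite menu} is a markup function that is finite on only finitely many products.

\begin{lemma}\label{lem:down}
Let $\zeta\in(0,1)$, and consider a smoothed market with $\rho\le\zeta^2$ and markups $m\ge0$. In the original market, the finite menu with markups $(1-\zeta)m$ on $Y$ earns at least $(1-\zeta)(P(m)-\zeta)$, however ties are broken. In particular, $P(m)\le\SProfit/(1-\zeta)+\zeta$.
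\end{lemma}

\begin{proof}
Fix $\theta$. Let $y$ be the buyer's choice from this menu, and let $\bar s$ and $\bar m$ be the averages of $s(\theta,\cdot)$ and $m$ under $q(\theta,m)$. By the optimality of $y$ and by \eqref{eq:softmax},
$$s(\theta,y)-(1-\zeta)m_y\ge\bar s-(1-\zeta)\bar m,\qquad \bar s-\bar m\ge s(\theta,y)-m_y-\rho.$$
Adding the two gives $m_y\ge\bar m-\rho/\zeta\ge\bar m-\zeta$. It remains to note that $\E[\bar m]=P(m)$.
\end{proof}

\begin{lemma}\label{lem:up}
Fix a mechanism $(\mu,x(\cdot))$. For each $\zeta\in(0,1)$ there are a smoothed market with $\rho\le\zeta^2$ and markups $m^0\in[0,\infty)^Y$ such that, as $\zeta\to0$,
$$S(0)\ge\FB-o(1),\qquad P(m^0)\ge\E[\mu(x(\theta))^+]-o(1),\qquad S(m^0)\le\Util+o(1).$$
\end{lemma}

\begin{proof}
Let $X_+=\{x\in X:0<\mu(x)<\infty\}$. For a finite set $Y_1\subseteq X_+$, define
$$r(\theta):=\min_{y\in Y_1\cup\{\bot\}}\Big(|s(\theta,y)-s(\theta,x(\theta))|+|\mu(y)-\mu(x(\theta))|\Big)$$
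when $x(\theta)\in X_+$, and $r(\theta):=0$ otherwise. The choice $y=\bot$ shows that $r\le2w$. The set of triples $(x,c(x),\mu(x))$ with $x\in X_+$ has a countable dense subset, and $r\to0$ pointwise as $Y_1$ exhausts this subset. So we can fix $Y_1$ with $\E[r]\le\zeta^2$.

In the same way, using a countable dense set of pairs $(x,c(x))$ with $x\in X$, choose a finite nonempty $Y\supseteq Y_1$ with $\E[\max_{y\in Y_\bot}s(\theta,y)]\ge\FB-\zeta$. Then choose $\eta$ with $\rho\le\zeta^2$. By \eqref{eq:softmax}, $S(0)\ge\FB-\zeta$.

Set $m^0_y=(1-\zeta)\mu(y)$ on $Y_1$, and for the moment $m^0_y=+\infty$ on $Y\setminus Y_1$. Fix $\theta$, write $x=x(\theta)$, and let $\bar s$ and $\bar\mu$ be the averages of $s(\theta,\cdot)$ and $\mu$ under the logit choice from $Y_1\cup\{\bot\}$. If $x\in X_+$, then \eqref{eq:softmax} and the optimality of $x$ give
$$\bar s-(1-\zeta)\bar\mu\ge s(\theta,x)-(1-\zeta)\mu(x)-r(\theta)-\rho,\qquad s(\theta,x)-\mu(x)\ge\bar s-\bar\mu.$$
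Adding them gives $\bar\mu\ge\mu(x)^+-(r(\theta)+\rho)/\zeta$. This also holds when $x\notin X_+$, because then $\mu(x)^+=0$. So the smoothed profit is at least $(1-\zeta)(\E[\mu(x(\theta))^+]-2\zeta)$.

Next, each $y\in Y_1\cup\{\bot\}$ satisfies
$$s(\theta,y)-m^0_y=(1-\zeta)\big(s(\theta,y)-\mu(y)\big)+\zeta s(\theta,y)\le s(\theta,x)-\mu(x)+\zeta w(\theta).$$
By \eqref{eq:softmax}, the smoothed surplus is at most $\Util+\zeta\FB+\rho$.

Finally, replace the infinite markups by a large finite number. By dominated convergence, we can make this change the surplus and the profit from $Y_1$ by at most $\zeta$. The products outside $Y_1$ contribute nonnegative profit.
\end{proof}

We record a consequence for later use.

\begin{proposition}\label{prop:ties}
There are finite menus that earn arbitrarily close to $\SProfit$ however ties are broken. Every profit-maximizing mechanism has $\mu(x(\theta))\ge0$ almost surely.
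\end{proposition}

\begin{proof}
For any mechanism, Lemmas~\ref{lem:up} and~\ref{lem:down} produce finite menus that earn at least $\E[\mu(x(\theta))^+]-o(1)$ under every tie-breaking rule. Both claims follow.
\end{proof}

We now prove the main inequality, in a form that also covers approximately optimal mechanisms.

\begin{theorem}\label{thm:robust}
If the buyer is log-concave and a mechanism has $\Profit\ge\SProfit-\varepsilon$, then for every $\delta>0$,
$$\FB\le\Util+\kappa(\delta)\cdot\SProfit+\varepsilon/\delta.$$
In particular, every profit-maximizing mechanism satisfies $\FB\le\Util+(e-1)\cdot\Profit$.
\end{theorem}

\begin{proof}
Take the smoothed market and the markups $m^0$ of Lemma~\ref{lem:up}. Let $m$ maximize $P-\delta S$ over a box $[0,K]^Y$ containing $m^0$. As $\zeta\to0$,
$$P(m)-\delta S(m)\ge P(m^0)-\delta S(m^0)\ge\SProfit-\varepsilon-\delta\,\Util-o(1).$$
Lemma~\ref{lem:down} gives $P(m)\le\SProfit+o(1)$, and therefore $S(m)\le\Util+\varepsilon/\delta+o(1)$. By Lemma~\ref{lem:growth},
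$$\FB-o(1)\le S(0)\le S(m)+\kappa(\delta)P(m)\le\Util+\varepsilon/\delta+\kappa(\delta)\,\SProfit+o(1).$$
This proves the first claim. For the second, take $\varepsilon=0$ and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two inequalities follow from Theorem~\ref{thm:robust}, since $\GFT=\Profit+\Util$ and $\Util\ge0$. For optimality, let $\theta$ be exponential with mean 1, $X=\{1\}$ and $c=0$.

If $u_0=0$, the optimal price is 1. Then $\FB=1$ and $\Profit=\Util=1/e$, so $\FB-\GFT=(e-2)\cdot\Profit$.

If $u_0(\theta)=(\theta-1)^+$, the net value is $\min(\theta,1)$, which is the limit of the hard instances of \citet{Fei22}. Selling at price 1 to all types $\theta\ge1$ maximizes profit. Then $\FB=1-1/e$ and $\GFT=1/e$, so $\FB=(e-1)\cdot\GFT$.
\end{proof}

\subsection{Sales of Individual Products}

We now use the first claim of Lemma~\ref{lem:growth} at $t=0$, without summing it against the markups.

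\begin{proof}[Proof of Theorem~\ref{thm:products}]
We first show that for every cost function $c$ and every bounded Borel $g\ge0$,
\begin{equation}\label{eq:step}
\SProfit(c-g)-\SProfit(c)\ge\tfrac1e\big(\FB(c)-\FB(c+g)\big).
\end{equation}
Apply Lemma~\ref{lem:up} to a mechanism whose profit is at least $\SProfit(c)-\varepsilon$. Let $m$ maximize $P$ over a box containing $m^0$, so that $P(m)\ge\SProfit(c)-\varepsilon-o(1)$. If costs fall to $c-g$ and markups rise to $m+g$, the logit choices do not change. Therefore
\begin{align*}
\SProfit(c-g)+o(1)&\ge P(m)+\sum_yg(y)D_y(m)&&\text{(Lemma~\ref{lem:down} for the cost $c-g$)}\\
&\ge P(m)+\frac1e\sum_yg(y)D_y(0)&&\text{(Lemma~\ref{lem:growth} with $\delta=0$)}\\
&\ge P(m)+\frac1e\big(S(0)-S(g)\big)&&\text{(convexity of $S$).}
\end{align*}
We have $S(0)\ge\FB(c)-o(1)$, and $S(g)\le\FB(c+g)+\rho$ by \eqref{eq:softmax}. Letting $\zeta\to0$ and then $\varepsilon\to0$ proves \eqref{eq:step}.

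For (i), put $g=(c-c')/N$ and sum \eqref{eq:step} over the costs $c,\,c-g,\dots,\,c-(N-1)g$. This gives
$$\SProfit(c')-\SProfit(c)\ge\tfrac1e\big(\FB(c'+g)-\FB(c+g)\big).$$
Let $N\to\infty$, noting that $\FB$ is 1-Lipschitz in the supremum norm.

For (ii), raise the cost on $E$ by $\tau>0$. Keeping the same prices loses exactly $\tau\Pr[x(\theta)\in E]$ in profit. By (i),
\begin{align*}
\tau\Pr[x(\theta)\in E]&\ge\SProfit(c)-\SProfit(c+\tau\mathbf 1_E)\ge\tfrac1e\big(\FB(c)-\FB(c+\tau\mathbf 1_E)\big)\\
&\ge\frac\tau e\Pr\Big[\sup_{x\in E}s(\theta,x)\ge\tau+\sup_{x\in(X\setminus E)\cup\{\bot\}}s(\theta,x)\Big].
\end{align*}
Divide by $\tau$ and let $\tau\to0$.
\end{proof}

\section{Deadweight Loss with Competing Sellers}\label{sec:sellers}

Now each seller $f$ has her own product set $X_f$, cost function $c_f$ and markup function $\mu_f$. The buyer takes the best offer or his outside option, according to a measurable rule. Define
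$$w_f(\theta):=\sup_{x\in X_f}\big(\ip{\theta}{x}-c_f(x)\big),\qquad u_f(\theta):=\sup_{x\in X_f}\big(\ip{\theta}{x}-c_f(x)-\mu_f(x)\big),$$
and let $u:=\max(u_0,\max_fu_f)$. Then
$$\FB=\E\big[\max(u_0,\max\nolimits_fw_f)-u_0\big],\qquad \Util=\E[u-u_0],\qquad \Profit=\sum\nolimits_f\Profit_f,$$
and $\GFT=\Profit+\Util$. We use only the following property of a pure equilibrium: no seller can switch to a finite menu that strictly raises her profit however the buyer breaks ties.

\begin{proof}[Proof of Theorem~\ref{thm:sellers}]
From the viewpoint of seller $f$, the buyer has the outside option
$$u_{-f}:=\max\big(u_0,\max\nolimits_{f'\ne f}u_{f'}\big).$$
This function is convex and integrable, so she faces a log-concave buyer. By Proposition~\ref{prop:ties} and the equilibrium property, her menu and the buyer's choices form a profit-maximizing mechanism against this buyer. Its first-best is $\E[\max(w_f,u_{-f})-u_{-f}]$, and it leaves the buyer $\E[u-u_{-f}]$. Theorem~\ref{thm:robust} therefore gives
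$$\E\big[\max(w_f,u_{-f})-u\big]\le(e-1)\cdot\Profit_f.$$
The integrand equals $(w_f-u)^+$ almost surely. This is clear when $u=u_{-f}$. When $u>u_{-f}$, the buyer buys from $f$, at a nonnegative markup by Proposition~\ref{prop:ties}, so $w_f\ge u$. Since $u\ge u_0$, we conclude that
\[\FB-\Util=\E\big[\max(u_0,\max\nolimits_fw_f)-u\big]\le\sum_f\E[(w_f-u)^+]\le(e-1)\cdot\Profit.\qedhere\]
\end{proof}

\section{Deadweight Loss of Optimal Auctions}\label{sec:auctions}

We show that an optimal auction treats each bidder almost as a single seller with a suitable cost function would. Theorem~\ref{thm:robust} then applies to each bidder, and the remaining task is to add up the resulting inequalities.

\subsection{Preliminaries}

There are $n$ bidders and $d$ items. The value vectors $\theta_1,\dots,\theta_n\in\R^d$ are independent and log-concave. Subtracting the cost of each item from its values preserves log-concavity, so we assume that the costs are zero.

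The items are partitioned into \textit{categories}. An assignment gives each item to at most one bidder, and gives each bidder at most one item from each category. Singleton categories model additive bidders, and a single category models unit-demand bidders. We prove case (a) of Theorem~\ref{thm:auctions} for every partition. Let $X\subset[0,1]^d$ be the convex hull of the bundles that one bidder may receive. For any list of vectors, let
$$W(z_1,\dots,z_k):=\max_{\text{assignments }x}\ \sum_i\ip{z_i}{x_i}.$$
Then $\FB=\E[W(\theta_1,\dots,\theta_n)]$.

A pair $(\pi_i,p_i)$ of functions of $\theta_i$, with $\pi_i$ square-integrable and $\R^d$-valued and $p_i$ integrable, is \textit{truthful} if
$$\ip{\theta}{\pi_i(\theta)}-p_i(\theta)\ge\max\big\{0,\ \ip{\theta}{\pi_i(\theta')}-p_i(\theta')\big\}$$
for all $\theta,\theta'$ in a set of full measure. A randomized auction is BIC and interim individually rational if each bidder's interim allocation and payment form a truthful pair. Ignoring null sets does not change the optimal profit, since an exceptional type can be given his favorite option in the closure of his interim menu without affecting the other bidders' incentives.

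Fix an optimal auction. Let $x_i$ be its allocations, $(\pi_i,p_i)$ its interim pairs, $\Util_i$ the bidders' expected utilities and $\Profit$ its profit.

\subsection{Reduction to a Single Buyer}

For finite type spaces, optimal auctions maximize virtual welfare \citep{CDW12,CDW16}. We need an approximate form of this fact for continuous types.

\begin{lemma}\label{lem:dual}
For every $\varepsilon>0$ there are square-integrable random vectors $\Phi_i=\Phi_i(\theta_i)\in\R^d$ such that
\begin{enumerate}
\item[(i)] $\E[p]\le\E\ip{\Phi_i}{\pi}$ for every truthful pair $(\pi,p)$ of bidder $i$;
\item[(ii)] $\E[W(\Phi_1,\dots,\Phi_n)]\le\Profit+\varepsilon$.
\end{enumerate}
Identically distributed bidders can be given the same function $\Phi_i(\cdot)$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of tuples $(\pi_1',\dots,\pi_n',r)$ for which there are truthful pairs $(\pi_i',p_i')$ with $\sum_i\E[p_i']\ge r$. This is a convex cone in a product of $L^2$ spaces and $\R$.

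To see that $\mathcal C$ is closed, take a convergent sequence in it, and pass to a subsequence along which the allocations converge almost everywhere. The utilities $\ip{\theta_i}{\pi_i'}-p_i'$ are nonnegative. They are bounded in $L^1$, because the sum of their means is at most $\sum_i\E\ip{\theta_i}{\pi_i'}-r$ and each $\theta_i$ is square-integrable. By the theorem of \citet{Kom67}, a sequence bounded in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable limit. Apply this to the utilities, on the disjoint union of the type spaces. Truthfulness is preserved by averages and by almost-everywhere limits, and Fatou's lemma applied to the utilities preserves the inequality for the payments. So the limit lies in $\mathcal C$.

Let $\mathcal F$ be the set of interim allocation profiles of all randomized assignment rules. It is a continuous linear image of a closed, bounded and convex subset of $L^2$, so it is convex and weakly compact. By optimality, $\mathcal F\times\{\Profit+\varepsilon\}$ is disjoint from $\mathcal C$. Strict separation gives $\Phi_1,\dots,\Phi_n$ and $a\in\R$ such that the functional
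$$ar-\sum_i\E\ip{\Phi_i}{\pi_i'}$$
is nonpositive on $\mathcal C$ and positive on $\mathcal F\times\{\Profit+\varepsilon\}$. Since $0\in\mathcal F$, we have $a>0$, and we rescale to $a=1$. Nonpositivity gives (i). Positivity, applied to the rule that maximizes $\sum_i\ip{\Phi_i}{x_i'}$ pointwise, gives (ii).

The set of solutions of (i) and (ii) is convex, and is invariant under permutations of identically distributed bidders. Averaging over these permutations proves the last claim.
\end{proof}

Fix such vectors $\Phi_i$, and let $\Phi_{-i}$ be the list with $\Phi_i$ omitted. Define
$$\psi_i(z):=\E\big[W(z,\Phi_{-i})-W(\Phi_{-i})\big].$$
This function is convex and nonnegative, and $\psi_i(0)=0$.

\begin{lemma}\label{lem:single}
For every bidder $i$ and every $\delta>0$,
$$\E[\psi_i(\theta_i)]\le\Util_i+\kappa(\delta)\,\E[\psi_i(\Phi_i)]+\varepsilon/\delta.$$
\end{lemma}

\begin{proof}
Consider a single seller who faces bidder $i$, with $u_0=0$, the product set $X$ and the cost
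$$c_i(x):=\sup_{z\in\R^d}\big(\ip{z}{x}-\psi_i(z)\big).$$
Since $W(z,\Phi_{-i})\ge\ip{z}{x}$ for $x\in X$, we have $0\le c_i\le\E[W(\Phi_{-i})]$. At each $z$, the expected bundle of bidder $i$ in an optimal assignment for $(z,\Phi_{-i})$ is a subgradient of $\psi_i$ that lies in $X$. Hence
$$\psi_i(z)=\max_{x\in X}\big(\ip{z}{x}-c_i(x)\big),$$
and the first-best of this instance is $\E[\psi_i(\theta_i)]$.

Any mechanism for this instance gives a truthful pair $(\pi,p)$, where we identify $\bot$ with the product 0, whose cost is zero. By Lemma~\ref{lem:dual}(i), its profit satisfies
$$\E[p-c_i(\pi)]\le\E\big[\ip{\Phi_i}{\pi}-c_i(\pi)\big]\le\E[\psi_i(\Phi_i)].$$

We show that the pair $(\pi_i,p_i)$ of the optimal auction comes within $\varepsilon$ of this bound. For every $z$ and every type profile, $W(z,\Phi_{-i})\ge\ip{z}{x_i}+\sum_{k\ne i}\ip{\Phi_k}{x_k}$. Take expectations given $\theta_i$, rearrange, and take the supremum over $z$. This yields
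$$c_i(\pi_i(\theta_i))\le\E[W(\Phi_{-i})]-\E\Big[\sum_{k\ne i}\ip{\Phi_k}{x_k}\ \Big|\ \theta_i\Big].$$
By Lemma~\ref{lem:dual}(i), $\E\ip{\Phi_k}{x_k}=\E\ip{\Phi_k}{\pi_k}\ge\E[p_k]$. Together with Lemma~\ref{lem:dual}(ii), this gives
$$\E[p_i-c_i(\pi_i)]\ge\Profit-\E[W(\Phi_{-i})]\ge\E[\psi_i(\Phi_i)]-\varepsilon.$$
So $(\pi_i,p_i)$ is within $\varepsilon$ of optimal for the single seller, and Theorem~\ref{thm:robust} applies.
\end{proof}

\subsection{Adding Up the Bidders}

Write
$$A:=\sum_i\E[\psi_i(\theta_i)],\qquad B:=\sum_i\E[\psi_i(\Phi_i)],\qquad V:=\E[W(\Phi_1,\dots,\Phi_n)].$$
Removing a bidder lowers $W$ by at most his own term in an optimal assignment, so $B\le V$. Our goal is to prove $\FB\le A+(e-1)(V-B)$. For identically distributed bidders, this comes from a concavity property of $W$.

\begin{lemma}\label{lem:negative}
Let $Z$ be a fixed list of vectors, and let $\sigma$ be the difference of two probability measures on $\R^d$ with finite first moments. Then
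$$\iint W(z,z',Z)\d\sigma(z)\d\sigma(z')\le0.$$
\end{lemma}

\begin{proof}
Since $W$ is a sum over categories, we may assume there is one category, so that assignments are matchings. We first show that for all $z,z',z''$,
\begin{equation}\label{eq:triple}
W(z,z',Z)+W(z'',Z)\le\max\big\{W(z,z'',Z)+W(z',Z),\ W(z',z'',Z)+W(z,Z)\big\}.
\end{equation}
Regard $z,z',z''$ as three distinct bidders, and take optimal matchings $M_1$ for $(z,z',Z)$ and $M_2$ for $(z'',Z)$. The component of $z$ in their symmetric difference is a path starting at $z$, possibly with no edges. It cannot reach $z'$. Otherwise it would begin and end with edges of $M_1$ and have odd length, although both of its ends are bidders.

Exchange the edges of this path between $M_1$ and $M_2$, which preserves their total weight. If the path ends at $z''$, we get matchings for $(z',z'',Z)$ and $(z,Z)$. If it does not, we get matchings for $(z',Z)$ and $(z,z'',Z)$. This proves \eqref{eq:triple}.

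Define the continuous symmetric function
$$L(z,z'):=W(z,Z)+W(z',Z)-W(z,z',Z)-W(Z).$$
Inequality \eqref{eq:triple} says that $L(z,z')\ge\min\{L(z,z''),L(z',z'')\}$. Taking $z''=0$ gives $L\ge0$. We also have $L(z,z')\le\|z\|_1$, which justifies the use of Fubini's theorem below.

For each $t\ge0$, the relation $L(z,z')>t$ is symmetric and transitive. It is thus an equivalence relation on the set $\{z:L(z,z)>t\}$, and it relates no other points. Its classes are open, so there are countably many. Since $\sigma$ has total mass zero,
\[\iint W(z,z',Z)\d\sigma\d\sigma=-\iint L\d\sigma\d\sigma=-\int_0^\infty\sum_{\text{classes }C\text{ at level }t}\sigma(C)^2\d t\le0.\qedhere\]
\end{proof}

\begin{remark}
Inequality \eqref{eq:triple} is the local exchange property of gross substitutes \citep{RGP02}. \citet{DRY11} derive concavity from negative semidefinite second differences in a similar way, for matroid rank sums.
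\end{remark}

\begin{lemma}\label{lem:iid}
If the bidders are identically distributed, then $\FB\le A+(V-B)$.
\end{lemma}

\begin{proof}
Let $\nu_0$ be the common law of the $\Phi_i$, and $\nu_1$ that of the $\theta_i$. For $t\in[0,1]$, let $h(t)=\E[W(Z_1,\dots,Z_n)]$, where the $Z_i$ are independent with law $(1-t)\nu_0+t\nu_1$. This is a polynomial with $h(0)=V$, $h(1)=\FB$ and $h'(0)=A-B$. It is linear if $n=1$. Otherwise, Lemma~\ref{lem:negative} with $\sigma=\nu_1-\nu_0$ gives
$$h''(t)=n(n-1)\,\E\iint W(z,z',Z_3,\dots,Z_n)\d\sigma(z)\d\sigma(z')\le0.$$
Hence $h(1)\le h(0)+h'(0)$.
\end{proof}

The coefficient of $V-B$ here is 1, while we can afford $e-1$. The difference leaves room for asymmetry.

\begin{lemma}\label{lem:groups}
If the bidders are additive and each distribution occurs at least five times, then $\FB\le A+\frac{25}{16}(V-B)$.
\end{lemma}

\begin{proof}
For additive bidders, $W(z_1,\dots,z_n)=\sum_j\int_0^\infty\mathbf 1\{\max_iz_{ij}>t\}\d t$. Fix an item $j$ and a level $t>0$, and put $a_i=\Pr[\theta_{ij}>t]$ and $b_i=\Pr[\Phi_{ij}>t]$. Let $\beta=\prod_i(1-b_i)$, and let $\gamma$ be the probability that $\Phi_{ij}>t$ for at least two bidders. The integrand of $\FB$ is $1-\prod_i(1-a_i)$, that of $V-B$ is $\gamma$, and that of $A$ is $\sum_ia_i\prod_{k\ne i}(1-b_k)\ge\beta\sum_ia_i$. So it suffices to prove
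\begin{equation}\label{eq:level}
1-\prod_i(1-a_i)-\beta\sum_ia_i\le\frac{25}{16}\gamma.
\end{equation}
If $\beta=0$, then $b_i=1$ for at least five bidders, so $\gamma=1$ and we are done. Assume $\beta>0$, and define $\varphi(y)=1-5y^4+4y^5$.

Group identically distributed bidders together, so that every exponent in the products below is at least one. Bernoulli's inequality then gives
$$y:=\prod_i(1-a_i)^{1/5}\ge1-\frac15\sum_ia_i,\qquad \beta^{-1/5}=\prod_i\Big(1+\frac{b_i}{1-b_i}\Big)^{1/5}\ge1+\frac15\sum_i\frac{b_i}{1-b_i}.$$
By the first inequality, the left side of \eqref{eq:level} is at most $1-y^5-5\beta(1-y)$. This expression is largest at $y=\beta^{1/4}$, where it equals $\varphi(\beta^{1/4})$. By the second inequality,
$$\gamma=1-\beta-\beta\sum_i\frac{b_i}{1-b_i}\ge1-\beta-5\beta(\beta^{-1/5}-1)=\varphi(\beta^{1/5}).$$
Finally, $\varphi(e^{-\tau})=\int_0^\tau20e^{-4r}(1-e^{-r})\d r$, and the integrand divided by $r$ is decreasing. Hence $\varphi(e^{-\tau})/\tau^2$ is decreasing, and $\varphi(\beta^{1/4})\le(5/4)^2\varphi(\beta^{1/5})$. This proves \eqref{eq:level}.
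\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auctions}]
Note that $25/16<e-1\le\kappa(\delta)$ and $B\le V$. By Lemma~\ref{lem:iid} or Lemma~\ref{lem:groups}, followed by Lemmas~\ref{lem:single} and~\ref{lem:dual}(ii),
\begin{align*}
\FB\le A+\kappa(\delta)(V-B)&\le\sum_i\Util_i+\kappa(\delta)V+\frac{n\varepsilon}{\delta}\\
&\le\sum_i\Util_i+\kappa(\delta)(\Profit+\varepsilon)+\frac{n\varepsilon}{\delta}.
\end{align*}
Let $\varepsilon\to0$ and then $\delta\to0$. Since $\GFT=\Profit+\sum_i\Util_i$, we get $\FB-\GFT\le(e-2)\cdot\Profit$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:auctions} fails under general downward-closed constraints, even for i.i.d.\ bidders. The following example adapts a construction of \citet{BWZ26}. Only one of two facilities can be built, and any set of bidders can be admitted to it. Each bidder values the first at an independent exponential $\theta_i$ with mean 1, and the second at exactly $0.4$. By the virtual value formula of \citet{Mye81}, an optimal auction builds the first only if $\sum_i(\theta_i-1)^+\ge0.4n$. Since $\E[(\theta_i-1)^+]=1/e<0.4$, the ratio $\GFT/\FB$ tends to $0.4$ as $n\to\infty$.
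\end{remark}

\begin{remark}
We leave three questions open. First, when $u_0=0$, our results only place the worst-case ratio $\GFT/\FB$ for a single log-concave buyer between $1/(e-1)$ and $2/e$. Second, we do not know whether Theorem~\ref{thm:auctions} holds for bidders whose distributions are all different. Third, our proof does not cover several items with independent MHR values whose densities are not log-concave.
\end{remark}

\end{document}
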